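# Rates of convergence of the profile likelihood estimator in binary response models with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary response models with random coefficients, the nonparametric maximum likelihood estimator (NPMLE) is known to be consistent, both for the distribution of the random coefficients and for any coefficients held fixed. We determine how fast it estimates the latter. With $d\ge2$ random coefficients, elliptical covariates and polynomial tail conditions, the error is of exact order $n^{-(3d+1)/(6d+3)}$ up to logarithmic factors. The estimator is therefore not root-$n$ consistent, although its rate improves with the dimension. Without the tail conditions the error is $O(n^{-1/3}\log n)$ in every dimension. Consistency itself requires neither ellipticity nor compactness.

## 1. Introduction

The theory of maximum likelihood with an unknown mixing distribution begins with Kiefer and Wolfowitz (1956). Cosslett (1983) brought the method to binary response with a random intercept, and Ichimura and Thompson (1998) extended it to random slopes. Gu and Koenker (2018) made the multivariate estimator computable by enumerating the cells of a hyperplane arrangement. They also proved strong consistency when fixed coefficients are included and estimated by profile likelihood. Their theorem gives no rate.

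Published rates for the fixed coefficients concern the model without random slopes. Murphy, van der Vaart and Wellner (1999) obtained the upper bound $n^{-1/3}$, and Balabdaoui, Durot and Jankowski (2019) did the same for least squares. Groeneboom and Hendrickx (2018) and Balabdaoui and Groeneboom (2021) construct other estimators that are root-$n$ consistent, and leave open whether the profile estimator is. With random slopes, Gautier and Kitamura (2013) give rates for a deconvolution estimator of the coefficient density, and Li, Zhang and Bing (2026) for the choice probabilities of a sieve NPMLE in logistic mixtures. We know of no rate for the fixed coefficients. Entropy arguments such as those of van de Geer (1996) would control them only through the choice probabilities. For these they lead to the order $n^{-(d+1)/(4d+2)}$, which deteriorates toward $n^{-1/4}$.

The model is
$$
y_i=1\{Z_i^\top\eta_i+w_i^\top\theta_0\ge v_i\},\qquad Z_i=(1,z_i^\top)^\top\in\mathbb R^d,\quad w_i\in\mathbb R^p, \tag{1}
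$$
with $d\ge2$ and $p\ge1$. The data are $(y_i,z_i,v_i,w_i)$, $i\le n$, and the $\eta_i$ have an unknown law $F_0$. The NPMLE $(\hat\theta_n,\hat F_n)$ is any measurable maximizer of the likelihood over all laws $F$ on $\mathbb R^d$ and all $\theta$ in a set $\Theta\ni\theta_0$. A maximizer exists because, for each $\theta$, only the masses of finitely many cells matter, and the profile likelihood takes finitely many values.

Our main result, Theorem 3, states that under symmetry and tail conditions,
$$
|\hat\theta_n-\theta_0|=n^{-(3d+1)/(6d+3)}(\log n)^{O(1)}
$$
with probability tending to one. This is both an upper and a lower bound. With one random slope the exponent is $7/15$, against $3/10$ from entropy.

A heuristic explains the exponent. The NPMLE puts its mass on about $h^{-d}$ points, where $h\approx n^{-1/(2d+1)}$. Moving $\theta$ by $\delta$ sweeps about $n\delta$ hyperplanes across each point, and each crossing changes the log likelihood by about $\pm h^d$. The resulting noise $\sqrt{n\delta h^d}$ balances the drift $n\delta^2$ when $\delta^3=h^d/n$. With random slopes there is no explicit description of the NPMLE, so the proofs rely on couplings of the sample and on concavity.

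Section 2 treats consistency. Section 3 introduces the coupling and obtains a rate that does not depend on the dimension. Section 4 gives the exact exponent. All proofs are in Appendix A.

## 2. Strong Consistency

**Assumption 1.** The observations are iid, and $\eta$ is independent of $(z,v,w)$. Given $w$, the support of $z$ is $\mathbb R^{d-1}$. Given $(z,w)$, the support of $v$ is $\mathbb R$. The law of $w$ is not concentrated on an affine hyperplane.

The last condition is needed for identification, since a constant combination of the coordinates of $w$ could be absorbed in the intercept.

**Theorem 1.** *Under Assumption 1 the following holds almost surely. If the log likelihood of $(\theta_n,F_n)$, $\theta_n\in\mathbb R^p$, is at least that of $(\theta_0,F_0)$ minus $\sqrt n$ for all large $n$, then $\theta_n\to\theta_0$ and $F_n\to F_0$ weakly. In particular, the NPMLE is strongly consistent.*

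**Remark.** Gu and Koenker (2018, Theorem 4) assume that $\Theta$ and the support of $\eta$ are compact, and that $z$ and $v$ are conditionally absolutely continuous. None of these conditions is used here.

## 3. Half-Spaces and Reflections

**Assumption 2.** The covariates have a joint density that is bounded away from zero on bounded sets, and
$$
(v,w^\top)^\top=\Pi Z+|Z|\,\Sigma^{1/2}G .
$$
Here $\Pi$ is a fixed matrix, $\Sigma$ is positive definite, and $G$ is spherically symmetric given $z$. The vector of slopes, formed by the last $d-1$ coordinates of $\eta$, is not almost surely constant.

Every elliptical law with a positive continuous density satisfies the covariate condition, including the Gaussian. Such symmetry is familiar from single index models; see Li and Duan (1989). The estimator does not use $\Pi$ or $\Sigma$.

Write $\lambda=\log(en)$. *With high probability* (w.h.p.) means with probability $1-O(n^{-K})$, where $K=p(d+2)+10$. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or on the direction $b$ introduced below. Throughout, $n$ is large and Assumptions 1 and 2 are in force.

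### 3.1. The likelihood of an arrangement

Put $u=Z/|Z|$, $\bar\theta=(1,-\theta^\top)^\top$ and $b(\theta)=\Sigma^{1/2}\bar\theta/|\Sigma^{1/2}\bar\theta|$. If $\eta$ is replaced by $(\eta-\Pi^\top\bar\theta)/|\Sigma^{1/2}\bar\theta|$, the event in (1) at parameter $\theta$ becomes $u^\top\eta\ge b(\theta)^\top G$. This substitution leaves the profile likelihood unchanged, and $b(\cdot)$ is a diffeomorphism onto an open hemisphere of $S^p$.

We work in these coordinates, with $b_0=b(\theta_0)$ and $\hat b=b(\hat\theta_n)$. Let $B(T)$ be the open ball of radius $T$ about the origin, and fix $B_0=B(T_0)$ with $F_0(B_0)>1/2$.

For $\omega\in S^{d-1}$ let $H(\omega,t)=\{\eta:\omega^\top\eta\ge t\}$, with strict inequality when $\omega_1<0$. Set
$$
(\omega_i,\Gamma_i)=(2y_i-1)(u_i,G_i),\qquad R_i(b)=H(\omega_i,b^\top\Gamma_i).
$$
Observation $i$ contributes $F(R_i(b))$ to the likelihood. Its law is
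$$
P(d\omega,d\Gamma)=F_0(R(b_0))\,Q(d\omega,d\Gamma),
$$
where $Q$ is the sum of the laws of $(u,G)$ and $(-u,-G)$. The measure $Q$ is invariant under orthogonal transformations of $\Gamma$.

For a list $Y=(Y_1,\dots,Y_n)$ of nonempty Borel sets, define
$$
\ell(F,Y)=\sum_i\log F(Y_i),\qquad L(Y)=\max_F\ell(F,Y).
$$
Write $X(b)=(R_i(b))_{i\le n}$ and $X=X(b_0)$. The profile log likelihood is $L(X(b))$. Let $\mathcal B$ be an $n^{-d-2}$-net of $S^p$ with $O(n^{p(d+2)})$ points.

**Lemma 1.** *(a) $L$ is unchanged if $\log x$ is replaced by $\log_*x=\max(\log x,-\lambda)$. As a function of any one entry, $L$ is therefore increasing under inclusion and has oscillation at most $\lambda$.*

*(b) With probability $1-O(n^{-2})$, we have $|L(X(b'))-L(X(b))|\lesssim\lambda$ whenever $b\in\mathcal B$ and $|b'-b|\le n^{-d-2}$.*

### 3.2. A reflection coupling

Fix $b$ with $0<\delta=|b-b_0|\le1$, and let $U$ be the reflection that exchanges $b$ and $b_0$. Following the Metropolis rule, *accept* observation $i$, independently of the others, with probability
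$$
\min\{1,\;F_0(R_i(b))/F_0(R_i(b_0))\}.
$$
Put $\Gamma_i^*=U\Gamma_i$ if $i$ is accepted, and $\Gamma_i^*=\Gamma_i$ otherwise.

Accepted observations have $Q$-density $\min\{F_0(R(b_0)),F_0(R(b))\}$, which is invariant under $U$. Hence $(\omega_i,\Gamma_i)$ and $(\omega_i,\Gamma_i^*)$ form an exchangeable pair. Rejected observations have $Q$-density $F_0(R(b_0)\setminus R(b))$.

Let $X^*=(H(\omega_i,b_0^\top\Gamma^*_i))_{i\le n}$. This list has the same law as $X$. It agrees with $X(b)$ except at the rejected entries, where its half-spaces are larger. The rejections supply the drift of the profile likelihood.

**Lemma 2.** *We have $L(X(b))\le L(X^*)$. If $n\delta^2\ge C\lambda$, then w.h.p.*
$$
\ell(F,X(b))\le L(X^*)-cn\delta^2F(B_0)\qquad\text{for all }F .
$$

What remains is the symmetric variable $L(X^*)-L(X)$. The next inequality combines Lindeberg replacement with the antisymmetry of exchangeable pairs, which Chatterjee (2007) used for concentration. A *section* of a function is obtained by fixing all its arguments but one.

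**Lemma 3.** *Let $(\xi_i,\xi_i')$, $i\le n$, be iid exchangeable pairs, and let $\Phi$ be bounded and measurable. Suppose that every section $a$ of $\Phi$ has oscillation at most $\lambda$ and satisfies $E(a(\xi_1)-a(\xi_1'))^2\le V$. Then w.h.p.*
$$
|\Phi(\xi')-\Phi(\xi)|\lesssim\sqrt{nV\lambda}+\lambda^2 .
$$

**Theorem 2.** *Under Assumptions 1 and 2, $|\hat\theta_n-\theta_0|=O(n^{-1/3}\log n)$ almost surely.*

**Remark.** Here $F_0$ may be discrete, compactly supported or without moments.

## 4. The Exact Rate of Convergence

**Assumption 3.** The point $\theta_0$ is interior to $\Theta$. There are exponents with $3\le\gamma\le\alpha$ and $(d-1)\alpha\le(d+1)\gamma-1$ such that:

1. $(u,G)$ has a density $\asymp(1+|G|)^{-\gamma-p}$ on $\{u\in S^{d-1}:u_1>0\}\times\mathbb R^{p+1}$.
2. $F_0$ has a density $\lesssim(1+|\eta|)^{-d-\alpha}$, and $F_0(H(\omega,t))\gtrsim(1+t)^{-\alpha}$ for all $\omega$ and all $t\ge0$.

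No smoothness is required. Part 1 says that hyperplanes arrive from all directions. Multivariate Cauchy covariates satisfy it with $\gamma=d+1$. The standard Cauchy law is the design for which the normalized covariate vector is uniform on a hemisphere.

With Cauchy covariates, $F_0$ may be any finite mixture of multivariate Student laws with $\alpha\in[d+1,\,d(d+2)/(d-1)]$ degrees of freedom. It may also be any bounded, compactly supported density mixed with an arbitrarily small amount of such a law.

Assumption 3 is in force for the rest of this section. Put
$$
h=(\lambda^2/n)^{1/(2d+1)},\qquad \varepsilon^2=h^{d+1},\qquad \delta_n=(h^d/n)^{1/3}.
$$

### 4.1. An upper bound for the fluctuations

Write $q_F(\omega,t)=F(H(\omega,t))$ and $q_0=q_{F_0}$, so that $q_0\asymp(1+t_+)^{-\alpha}$. With $t=b_0^\top\Gamma$, define the convex set
$$
\mathcal F_n=\{F:\Delta(F)\le\varepsilon^2\},\qquad \Delta(F)=\int\frac{(q_F-q_0)^2}{q_F+q_0}\,dQ .
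$$
Let $T_1=c_1\varepsilon^{-2/(2\alpha-1)}$ for a small constant $c_1$, and let $T_2=\varepsilon^{-2/(\alpha+\gamma-1)}$. Then $T_1\le c_1T_2$. Let $F_T$ be the restriction of $F$ to $\{1+|\eta|\ge T\}$.

**Lemma 4.** *Statements (a)–(c) hold uniformly over $F\in\mathcal F_n$.*

*(a) $F\{|\eta|\ge T\}\lesssim T^{-\alpha}$ for $1\le T\le T_2$.*

*(b) $q_F\gtrsim q_0$ for $t\le T_1$, and $F(B_0)\ge1/2$.*

*(c) For $1\le T\le T_1$ and $\rho>0$,*
$$
(F_T\otimes F_T)\{|\eta-\eta'|\le\rho\}\lesssim h^dT^{\gamma-\alpha-1}+T^{-2\alpha}\min(1,\rho/T)^d .
$$

*(d) W.h.p., every maximizer of $\ell(\cdot,X)$ lies in $\mathcal F_n$.*

Part (c) limits the size of the atoms, and hence the effect of moving a hyperplane.

**Lemma 5.** *W.h.p., $|L(X^*)-L(X)|\lesssim\lambda^{3/2}\sqrt{n\delta(h^d+\delta)}+\lambda^2$.*

### 4.2. A lower bound for the fluctuations

The reverse bound needs more than discreteness of the NPMLE. Its atoms must stay in place when the hyperplanes are slightly disturbed. We deduce this from the fact that every near maximizer is tightly clustered. Links between near maximizers and stability are studied for Gaussian fields by Chatterjee (2014).

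Suppose $n^{-1/2}\le\delta\le\delta_n$. Put $r=\lambda^{12}\delta$, and let $\rho_0$ be the number of the form $2^kr$ in $(\tfrac12\lambda^{-13}h,\lambda^{-13}h]$.

**Lemma 6.** *Let $\bar F$ be a random element of $\mathcal F_n$ with $E[L(X)-\ell(\bar F,X)]\lesssim\sqrt{n\delta\lambda}$. There is a family $\mathcal C$ of grid cubes of side $r$, determined by $\bar F$, with the following properties. Each cube meets $B_0$, every ball of radius $\rho_0$ meets $O(1)$ of the cubes, and $E\bar F(B_0\setminus\bigcup\mathcal C)\to0$.*

The clusters show how to tilt the coupling so as to increase $L(X^*)-L(X)$. The method of Chatterjee (2019) then gives anticoncentration.

**Lemma 7.** *If $n^{-1/2}\le\delta\le\delta_n$, then*
$$
\mathbb P\big\{|L(X^*)-L(X)|\le\lambda^{-7d-8}\sqrt{n\delta h^d}\big\}\to0 .
$$

Together these bounds determine the exponent.

**Theorem 3.** *Let $d\ge2$ and $p\ge1$. Under Assumptions 1–3, every NPMLE satisfies, with probability tending to one,*
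$$
(\log n)^{-20d-30}\;\le\; n^{(3d+1)/(6d+3)}\,|\hat\theta_n-\theta_0|\;\le\;(\log n)^{4/3}.
$$
*In particular, $\sqrt n\,|\hat\theta_n-\theta_0|\to\infty$ in probability.*

**Remark.** Root-$n$ estimation is possible in this model, at least when $\Pi$ and $\Sigma$ are known. By symmetry, $E[yG/|G|]$ is a negative multiple of $b_0$, so a sample mean suffices, in the spirit of Li and Duan (1989).

## 5. Conclusion

Under the conditions of Theorem 3, profile likelihood estimates the fixed coefficients much faster than entropy bounds suggest. It still misses the parametric rate by a factor $n^{1/(12d+6)}$, up to logarithms. We have not removed the logarithms or found a limit law, and both rate theorems use elliptical symmetry. Assumption 3 excludes Gaussian covariates and compactly supported $F_0$. For those cases we prove only the upper bound of Theorem 2.

## Appendix A. Proofs

We write $P_n$ for the empirical measure and use four standard results.

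**(T1)** For a VC class, w.h.p. the number of observations in every set $A$ of the class is within $C(\sqrt{nP(A)\lambda}+\lambda)$ of $nP(A)$ (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Our classes are defined by boundedly many inequalities that are linear in one or two points of $\mathbb R^d$, so their VC dimensions are bounded.

**(T2)** Mixtures, with bounded total mass, of indicators from a class of VC dimension $d$ have $L_2$ entropy $O(s^{-2d/(d+1)})$ at radius $s$, uniformly over probability measures (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.6.9).

**(T3)** Suppose that $|f|\le1$ and $Pf^2\le\varepsilon^2$ throughout a class whose uniform entropy integral up to $\varepsilon$ is at most $J$. Then w.h.p.
$$
\sup_f|(P_n-P)f|\lesssim J/\sqrt n+J^2/(n\varepsilon^2)+\varepsilon\sqrt{\lambda/n}+\lambda/n
$$
(van der Vaart and Wellner 2011, Theorem 2.1; Boucheron, Lugosi and Massart 2013, Theorem 12.5).

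**(T4)** Let $\sigma_i$ be independent fair signs. A convex 1-Lipschitz function of $\sigma$ deviates from its median by more than $s$ with probability at most $4e^{-cs^2}$. For 1-Lipschitz functions $\varphi_i$ and a bounded set of vectors $x$, we have the contraction inequality $E\sup_x\sum\sigma_i\varphi_i(x_i)\le E\sup_x\sum\sigma_ix_i$ (Boucheron, Lugosi and Massart 2013, Chapters 7 and 11).

Put $\chi_s(\eta,\eta')=\min(1,s/|\eta-\eta'|)$. A hyperplane within distance $s$ of both $\eta$ and $\eta'$ has $|\omega^\top(\eta-\eta')|\le2s$. Since $d\ge2$,
$$
\text{the set of such hyperplanes has } d\omega\,dt\text{-measure}\ \lesssim s\,\chi_s(\eta,\eta'). \tag{2}
$$

**Proof of Theorem 1.** In this proof $q=q_{\theta,F}$ is the conditional probability of the observed response, and $q_0$ is its true value. Put $f_{\theta,F}=\log\{(q+q_0)/(2q_0)\}$.

The functions $q$ are mixtures of indicators from a VC class, so their Rademacher averages tend to zero. On $\{q_0\ge c\}$, $f$ is a Lipschitz function of $q$. Also $|f|\le\log(2/q_0)$, which is integrable. By contraction and truncation, the $f_{\theta,F}$ form a Glivenko–Cantelli class.

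Concavity gives $f\ge\frac12\log(q/q_0)$, so $\liminf Pf_{\theta_n,F_n}\ge0$. Now $-Pf$ is the Kullback–Leibler divergence between $q_0$ and $(q+q_0)/2$. Pinsker's inequality therefore gives $q_{\theta_n,F_n}\to q_0$ in $L_1$.

It suffices to treat subsequences along which this convergence holds almost everywhere. For almost every $w$ there is a dense set of $z$ for which
$$
F_n\{Z^\top\eta+w^\top\theta_n\ge v\}\to F_0\{Z^\top\eta+w^\top\theta_0\ge v\}
$$
on a dense set of $v$. So the laws of $\eta+(w^\top\theta_n)e_1$ under $F_n$ have weakly convergent projections on a dense set of lines. These laws are therefore tight. By continuity of characteristic functions, they converge to the law of $\eta+(w^\top\theta_0)e_1$ under $F_0$.

Comparing two such values $w$ and $w'$ gives $(w-w')^\top(\theta_n-\theta_0)\to0$. There are $p+1$ affinely independent such values. Hence $\theta_n\to\theta_0$, and then $F_n\to F_0$. ∎

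**Proof of Lemma 1.** (a) Suppose that exactly $k$ entries have $F(Y_i)<1/(en)$. Multiply $F$ by $1-k/n$ and place mass $1/n$ in each of these entries. Each of them gains at least $1$ over $\log_*F(Y_i)$. The other entries together lose at most $-(n-k)\log(1-k/n)\le k$. Hence $\sum_i\log_*F(Y_i)\le L(Y)$. The reverse inequality for the supremum is clear.

(b) The value of $L$ depends only on which subfamilies of the half-spaces have a common point. Call $J$ a *circuit* if $(\omega_j)_{j\in J}$ is minimally linearly dependent and $\sum_Jc_j\omega_j=0$ with all $c_j>0$. A circuit has at most $d+1$ elements. By Motzkin's transposition theorem, the intersection pattern of $X(b)$ is determined by the signs of $b^\top\Gamma_J$ over all circuits, where $\Gamma_J=\sum_Jc_j\Gamma_j$.

Fix $b\in\mathcal B$. Call $J$ *unstable* if it is a circuit and $|b^\top\Gamma_J|\le n^{-d-2}|\Gamma_J|$. Under a product of copies of $Q$, and given the $\omega_j$, the vector $\Gamma_J$ is spherically symmetric and nonzero. Since $P\le Q$, a given $J$ is unstable with probability $O(n^{-d-2})$.

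The probability that there are $K$ disjoint unstable sets is thus $O((n^{d+1}n^{-d-2})^K)=O(n^{-K})$. Otherwise, some set of at most $K(d+1)$ indices meets every unstable set. Replace those entries by $\mathbb R^d$. By (a), this changes $L$ by $O(\lambda)$, and it makes $L$ constant on $|b'-b|\le n^{-d-2}$. A union bound over $\mathcal B$ finishes the proof. ∎

**Proof of Lemma 2.** The first claim follows from inclusion. Put $S_i=R_i(b_0)\setminus R_i(b)$. Since $\log x-\log x'\ge x-x'$ for $0\le x'\le x\le1$,
$$
\ell(F,X^*)\ge\ell(F,X(b))+\int\#\{i\text{ rejected}:\eta\in S_i\}\,F(d\eta).
$$
By (T1), it suffices to show that for $\eta\in B_0$,
$$
\mathbb P\{i\text{ rejected},\ \eta\in S_i\}=\int Q\{\eta,\eta'\in S\}\,F_0(d\eta')\gtrsim\delta^2 .
$$

Choose two bounded sets of positive $F_0$-mass whose slope vectors are a positive distance apart. For one of these sets, all its points $\eta'$ have slopes at distance at least $c$ from those of $\eta$. For such $\eta'$, the values of $z$ in a fixed ball with $|Z^\top(\eta-\eta')|\le\delta/2$ have Lebesgue measure $\gtrsim\delta$.

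For each such $z$, consider the values of $G$ in a fixed ball with
$$
\delta\le u^\top\eta-b_0^\top G\le2\delta,\qquad 4\le(b-b_0)^\top G/\delta\le5 .
$$
They have measure $\gtrsim\delta$, because the unit vectors $b_0$ and $(b-b_0)/\delta$ have inner product $-\delta/2$. These conditions put both $\eta$ and $\eta'$ in $S$. The density of $(z,G)$ is bounded below on bounded sets, so the claim follows. ∎

**Proof of Lemma 3.** For $|s|\le1/\lambda$, let
$$
M_k=E\exp\{s\Phi(\xi_1',\dots,\xi_k',\xi_{k+1},\dots,\xi_n)-s\Phi(\xi)\}.
$$
Condition on all pairs but the $k$th, and let $a$ and $\tilde a$ be the two sections that appear. By exchangeability, the conditional version of $M_k-M_{k-1}$ is
$$
E\big[(e^{sa(\xi_k')}-e^{sa(\xi_k)})e^{-s\tilde a(\xi_k)}\big]
=\tfrac12E\big[(e^{sa(\xi_k')}-e^{sa(\xi_k)})(e^{-s\tilde a(\xi_k)}-e^{-s\tilde a(\xi_k')})\big].
$$
By Cauchy–Schwarz, this is at most
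$$
\tfrac12s^2V\sup e^{sa}\sup e^{-s\tilde a}\le\tfrac12e^2s^2V\,Ee^{s(a-\tilde a)(\xi_k)}.
$$
Thus $M_k\le(1+4s^2V)M_{k-1}$, and $M_n\le e^{4ns^2V}$. Chernoff's bound gives the result. ∎

**Proof of Theorem 2.** Let $a$ be a section of $L$. For fixed $\omega$, the function $t\mapsto a(H(\omega,t))$ is a constant plus a mixture of indicators of half-lines, with total mass at most $\lambda$.

Take unit vectors $b'$ and $b''$. Under $Q$, condition on $\omega$, on $|\Gamma|$, and on the component of $\Gamma$ orthogonal to a plane containing $b'$ and $b''$. Then $\Gamma$ is uniform on a circle. The events that $b'^\top\Gamma$ and $b''^\top\Gamma$ lie in a given half-line are arcs, and they differ by a rotation through the angle between $b'$ and $b''$. Hence
$$
Q\big[\,|a(R(b'))-a(R(b''))|\ \big|\ \omega,|\Gamma|\,\big]\le\lambda|b'-b''|. \tag{3}
$$
Lemma 3 now applies with $V=2\lambda^2\delta$. It gives $|L(X^*)-L(X)|\lesssim\lambda^{3/2}\sqrt{n\delta}+\lambda^2$ w.h.p.

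Construct the coupling for every net point within distance $1$ of $b_0$. By Borel–Cantelli, this bound and Lemmas 1(b) and 2 hold at all these points for all large $n$, almost surely.

Let $b$ be the net point nearest to $\hat b$. Then $L(X(b))\ge L(X)-C\lambda$. By Theorem 1, $b\to b_0$, and a maximizer $F$ of $\ell(\cdot,X(b))$ eventually has $F(B_0)\ge1/2$. Lemma 2 yields
$$
n\delta^2\lesssim|L(X^*)-L(X)|+\lambda. \tag{4}
$$
Therefore $\delta\lesssim\lambda n^{-1/3}$. ∎

**Proof of Lemma 4.** Under $Q$, the pair $(\omega,t)$ has density $\asymp(1+|t|)^{-\gamma}$.

(a) Integrate the inequality $q_F\le3q_0+3(q_F-q_0)^2/(q_F+q_0)$ over $T/4\le t\le T/2$. This gives
$$
T^{1-\gamma}F\{|\eta|\ge T\}\lesssim T^{1-\gamma-\alpha}+\varepsilon^2\lesssim T^{1-\gamma-\alpha}.
$$

We next derive a bound on $\mu=F-F_0$ that is used in (b) and (c). By (a), $q_F\lesssim q_0$ for $t\le T_2$. Since $\alpha\ge\gamma$, the integral of $\mu(H(\omega,t))^2\,d\omega\,dt$ over $0\le t\le T_2$ is $O(\varepsilon^2)$. Taking complements gives the same bound over $-T_2\le t\le0$.

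Let $\mu'$ be the image of $\mu$ under radial retraction onto the closure of $B(T_2)$. By (a), $|\mu'(H)-\mu(H)|\lesssim T_2^{-\alpha}$. Also $T_2^{1-2\alpha}\le\varepsilon^2$, and $\mu'(H(\omega,t))=0$ for $|t|>T_2$. Plancherel's theorem in $t$ and polar coordinates give
$$
\int|\widehat{\mu'}(\zeta)|^2|\zeta|^{-d-1}d\zeta\asymp\iint\mu'(H(\omega,t))^2\,d\omega\,dt\lesssim\varepsilon^2 .
$$
Two applications of Cauchy–Schwarz then show that, for smooth $\varphi$ supported in $B(T_2)$,
$$
\Big(\int\varphi\,d\mu\Big)^2\lesssim\varepsilon^2\|\varphi\|_2\|\nabla^{d+1}\varphi\|_2 . \tag{5}
$$

(b) Let $1\le t\le T_1$. By Assumption 3, $F_0(H(\omega,2t)\cap B(Ct))\gtrsim t^{-\alpha}$ for a large constant $C$. Take a rotated and dilated copy $0\le\varphi\le1$ of a fixed bump, equal to one on this set and supported in $H(\omega,t)\cap B(2Ct)$. By (5),
$$
\Big|\int\varphi\,d\mu\Big|\lesssim\varepsilon t^{-1/2}\le c_1^{\alpha-1/2}t^{-\alpha}.
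$$
For small $c_1$ this gives $q_F\gtrsim t^{-\alpha}$. Monotonicity covers $t<1$. Applying (5) to a fixed bump supported in $B_0$ gives $F(B_0)\ge1/2$.

(c) Denote the left side by $D(\rho)$. We first show that
$$
D(\rho)\lesssim\varepsilon^2/\rho+T^{-2\alpha}\min(1,\rho/T)^d. \tag{6}
$$
For $\rho\ge cT$ this follows from (a). Otherwise, $D(\rho)\lesssim\sum_IF_T(I)^2$, where $I$ runs over grid cubes of side $\rho$. The cubes that miss $B(T_2/2)$ contribute $O(T_2^{-2\alpha})=O(\varepsilon^2/\rho)$.

For each remaining cube charged by $F_T$, take a scaled bump $\varphi_I$ equal to one on $I$ and supported in the doubled cube. These supports have bounded overlap. Applying (5) to $\sum c_I\varphi_I$ and maximizing over $\sum c_I^2=1$ gives
$$
\sum_I\Big(\int\varphi_I\,d\mu\Big)^2\lesssim\varepsilon^2/\rho .
$$
The density bound on $F_0$ gives $\sum_I(\int\varphi_I\,dF_0)^2\lesssim\rho^dT^{-d-2\alpha}$. This proves (6).

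Put $\rho_T=hT^{(2\alpha+d)/(d+1)}$. Then
$$
\varepsilon^2/\rho_T=T^{-2\alpha}(\rho_T/T)^d=h^dT^{-(2\alpha+d)/(d+1)}\le h^dT^{\gamma-\alpha-1},
$$
because $(d-1)\alpha\le(d+1)\gamma-1$. Since $D$ is increasing, (6) at $\max(\rho,\rho_T)$ gives (c).

We record two consequences. Integrating (c) against $ks^k\rho^{-k-1}d\rho$ over $\rho\ge s$, with $k=1$ and $k=d+1$, gives
$$
\iint\chi_s\,dF_T\,dF_T\lesssim h^dT^{\gamma-\alpha-1}+sT^{-2\alpha-1},\qquad
\iint\chi_s^{d+1}\,dF\,dF\lesssim h^d+s^d. \tag{7}
$$

(d) We use the convexity device of van de Geer (1996). Put $f_F=(q_F-q_0)/(q_F+q_0)$. Then $|f_F|\le1$, $Pf_F=-\Delta(F)/2$ and $Pf_F^2\le\Delta(F)$.

If a maximizer lies outside $\mathcal F_n$, the segment joining it to $F_0$ contains an $F$ with $\Delta(F)=\varepsilon^2$. Concavity gives $\ell(F,X)\ge\ell((F+F_0)/2,X)$. Hence $P_nf_F\ge P_n\log(1+f_F)\ge0$, and
$$
\sup_{F\in\mathcal F_n}(P_n-P)f_F\ge\varepsilon^2/2 .
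$$
We show that this fails w.h.p. For a large constant $M$, the region $t>MT_2$ contributes at most $(P_n+P)\{t>MT_2\}\le\varepsilon^2/4$ w.h.p.

Split the rest into $\{t\le1\}$, for which we set $T=1$, and $O(\lambda)$ dyadic ranges $T<t\le2T$. On each range, $f_F$ is a Lipschitz function of $T^\alpha q_F$. By (a), $T^\alpha q_F$ is there a mixture, with bounded mass, of the indicators $1\{\eta\in H(\omega,t)\}$. These have VC dimension at most $d$, since $d+1$ half-spaces in $\mathbb R^d$ cannot realize all membership patterns.

Apply (T2) conditionally on each range. The truncated class has uniform entropy $O(\lambda s^{-2d/(d+1)})$, so $J\lesssim\sqrt{\lambda h}=\varepsilon^2\sqrt{n/\lambda}$. By (T3), its contribution is $o(\varepsilon^2)$ w.h.p. ∎

**Proof of Lemma 5.** An accepted observation determines an unordered pair
$$
R_i^+=H(\omega_i,t_i)\ \supset\ R_i^-=H(\omega_i,t_i+\delta x_i),\qquad x_i>0 .
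$$
The parameters $(\omega,t,x)$ have density
$$
\asymp q_0(\omega,t+\delta x)\,(1+|t|+x)^{-\gamma-1}. \tag{8}
$$
Given the pairs, independent fair signs $\sigma_i$ decide which member belongs to $X^*$. We take $\sigma_i=1$ when it is $R_i^+$. Here and below, for any nested pair we write
$$
S_i=R_i^+\setminus R_i^-,\qquad D_i(F)=\log\{F(R_i^+)/F(R_i^-)\}.
$$

Let $\Phi(Y)=\sup_{F\in\mathcal F_n}\sum_i\log_*F(Y_i)$. By Lemmas 1(a) and 4(d), $\Phi=L$ at both $X$ and $X^*$ w.h.p.

Call a pair *inner* if $\delta x\le1$ and $|t|\le T_1-1$, and *outer* otherwise. Let $X^\circ$ be obtained from $X$ by switching only the outer pairs. Corresponding entries of $X$ and $X^\circ$ are exchangeable.

*Outer pairs.* The sections of $\Phi$ are monotone and have oscillation at most $\lambda$. We bound $V$ in Lemma 3 by considering three cases.

* Pairs with $\delta x>1$ have probability $O(\delta^{\gamma-1})$, so they contribute $O(\lambda^2\delta^2)$.
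* The other pairs with $t>T_1-1$ have density $\lesssim T_1^{-\alpha}(T_1+x)^{-\gamma-1}$. A given level lies in $[t,t+\delta x]$ for a set of $t$ of length $\delta x$. Writing a section as a mixture of indicators of half-lines, we find a contribution $O(\lambda^2\delta T_1^{1-\alpha-\gamma})$.
* For the other pairs with $t<1-T_1$, the density lacks the factor $T_1^{-\alpha}$. However, Lemma 4(a) shows that a section varies by only $O(T_1^{-\alpha})$ on this range. So the same bound holds.

Assumption 3 gives $T_1^{1-\alpha-\gamma}\asymp h^{(d+1)(\alpha+\gamma-1)/(2\alpha-1)}\le h^d$. Thus $V\lesssim\lambda^2\delta(h^d+\delta)$, and Lemma 3 bounds $|\Phi(X^\circ)-\Phi(X)|$ as required.

*Inner pairs.* Condition on everything but their signs. Then $\Phi(X^*)=\Psi(\sigma)$ and $\Phi(X^\circ)=\Psi(-\sigma)$, where $\Psi$ is a supremum of affine functions. Its squared Lipschitz constant is at most $\sup_{\mathcal F_n}\sum_iD_i(F)^2$.

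Group the pairs into $O(\lambda)$ dyadic blocks $T\le1+t_+<2T$. Within a block, Lemma 4(b) gives
$$
D_i(F)\le F(S_i)/F(R_i^-)\lesssim T^\alpha F_T(S_i).
$$
By (2) and (8), an observation belongs to the block and has $\eta,\eta'\in S_i$ with probability
$$
\lesssim T^{-\alpha}\int_0^\infty\delta x\,\chi_{\delta x}(\eta,\eta')\,(T+x)^{-\gamma-1}dx\lesssim\delta T^{1-\alpha-\gamma}\chi_{\delta T}(\eta,\eta').
$$
By (T1), Lemma 4(a) and (7), w.h.p. and uniformly in $F\in\mathcal F_n$,
$$
\sum_{\text{block}}D_i(F)^2\lesssim T^{2\alpha}\iint\big(n\delta T^{1-\alpha-\gamma}\chi_{\delta T}+\lambda\big)\,dF_T\,dF_T\lesssim n\delta(h^d+\delta)+\lambda .
$$
Sum over the blocks and apply (T4), noting that $\Psi(\sigma)$ and $\Psi(-\sigma)$ have the same conditional median. ∎

The lower bound uses the following estimate twice.

**Lemma 8.** *Fix at most $n$ nested pairs of half-spaces $R_i^-\subset R_i^+$ with offsets bounded by a constant. Suppose that no point lies in more than $M$ of the slabs $S_i$. For independent fair signs,*
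$$
E\sup_{F\in\mathcal F_n}\sum_i\sigma_iD_i(F)\lesssim\sqrt{M\lambda}.
$$

**Proof.** For $0\le s\le1$ put $F_{s,i}=(1-s)F(R_i^-)+sF(R_i^+)$. By Lemma 4(b), $F_{s,i}\ge c$. Since $D_i(F)=\int_0^1F(S_i)/F_{s,i}\,ds$,
$$
\sum_i\sigma_iD_i(F)\le\int_0^1\max_\eta W_{\eta,s}\,ds,\qquad W_{\eta,s}=\sup_{F\in\mathcal F_n}\sum_{i:\eta\in S_i}\frac{\sigma_i}{F_{s,i}} .
$$
By contraction, $EW_{\eta,s}\lesssim E\sup_F\sum_{i:\eta\in S_i}\sigma_iF_{s,i}$. This sum is linear in $F$, so it is at most its maximum over point masses. That is a maximum of $O(n^d)$ Rademacher sums, each with at most $M$ bounded terms. Hence $EW_{\eta,s}\lesssim\sqrt{M\lambda}$.

Each $W_{\eta,s}$ is convex and $C\sqrt M$-Lipschitz in $\sigma$, and for fixed $s$ there are $O(n^d)$ distinct ones. The result follows from (T4) and a union bound. ∎

**Proof of Lemma 6.** The idea is that mass spread over a distance $\rho$ could be rearranged to profit from a small disturbance of the sample. That profit is limited, because the disturbance preserves the law of the sample.

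*Step 1: reduction to one scale.* Let $m_\rho(\eta)$ be the $\bar F$-mass of the closed ball of radius $\rho$ about $\eta$. Put
$$
s_\rho=\int_{B_0}(1-m_{\rho/2}/m_\rho)\,d\bar F .
$$
We shall prove that
$$
Es_\rho\lesssim\lambda^{-2}\qquad(r\le\rho\le\rho_0). \tag{9}
$$
To see that this suffices, let $A=\{\eta\in B_0:m_r(\eta)>m_{\rho_0}(\eta)/2\}$. We have $1-m_r/m_{\rho_0}\le\sum_\rho(1-m_{\rho/2}/m_\rho)$, where the sum runs over the $O(\lambda)$ values $\rho=2r,4r,\dots,\rho_0$. So (9) gives $E\bar F(B_0\setminus A)\lesssim1/\lambda$.

No two points of $A$ are at a distance in $(2r,\rho_0/2]$. Otherwise their $r$-balls would be disjoint, and each would have more mass than the other. The grid cubes $I$ with $\bar F(I\cap A)>0$ therefore form the required family.

*Step 2: disturbing the sample.* Fix $\rho$. The density of $(\omega,t)$ is at least some $c_0>0$ on $|t|\le T_0+3$. By independent randomization we may therefore mark some observations as *active*, with the following properties.

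* The marked observations are iid.
* An active observation carries a parameter $(\omega_i,t_i)$ with constant density $c_0$ on $|t|\le T_0+2$.
* Its half-space is $R_i^+=H(\omega_i,t_i)$ or $R_i^-=H(\omega_i,t_i+\rho)$, according to a fair sign $\sigma_i$.

Let $\tau=\lambda^{-6}$, and let the $\xi_i$ be Bernoulli$(\tau)$ variables independent of each other and of everything else. Switch each active observation with $\xi_i=1$ to its partner. The resulting list $\tilde X=(\tilde R_i)$ has the law of $X$.

By (T1), w.h.p. no point lies in more than $Cn\rho$ active slabs. Lemma 8 gives
$$
E[L(\tilde X)-\ell(\bar F,\tilde X)]=E[L(X)-\ell(\bar F,X)]+\tau E\sum_{i\text{ active}}\sigma_iD_i(\bar F)\lesssim\sqrt{n\delta\lambda}+\tau\sqrt{n\rho\lambda}. \tag{10}
$$

*Step 3: three counts.* For active $i$ define
$$
\psi_i=\sum_{k=0}^d(-1)^k\binom dk\,1_{H(\omega_i,t_i+2k\rho)\setminus H(\omega_i,t_i+(2k+1)\rho)} .
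$$
W.h.p. the following statements hold for all $\eta_1,\eta_2\in B_1=B(T_0+1)$, with $\chi=\chi_\rho(\eta_1,\eta_2)$.

1. If $|\eta_1-\eta_2|>\rho/2$, at least $cn\rho$ of the active $R_i^+$ contain exactly one of the two points.
2. At most $Cn\rho\chi$ of the $n$ boundary hyperplanes of $X$ pass within $(2d+2)\rho$ of both points.
3. $\big|\sum_i\psi_i(\eta_1)\psi_i(\eta_2)\big|\lesssim n\rho\chi^d+\sqrt{n\rho\chi\lambda}$.

Note that $n\rho\chi\gtrsim n\rho^2\ge\lambda$. Statement 1 follows from (T1), since the separation probability is proportional to the distance. Statement 2 follows from (2) and (T1).

In statement 3, applying (T1) to each product of two indicators bounds the deviation from the mean. The mean is a constant multiple of
$$
n\rho\int_{-1}^1\Omega(s|\eta_1-\eta_2|/\rho)\,(1-s^2)^{(d-3)/2}ds,
$$
where $\Omega$ is the autocorrelation of $\sum_k(-1)^k\binom dk1_{[2k,2k+1]}$. The latter function is a $d$th finite difference. So $\Omega$ is bounded, compactly supported and orthogonal to polynomials of degree less than $d$. Taylor expansion of the weight about $s=0$ shows that the mean is $O(n\rho\chi^d)$.

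In Steps 4 and 5 we condition on $\bar F$ and on a marked sample satisfying 1–3. We write $E_\xi$ for the remaining expectation.

*Step 4: a competitor.* Define a measure on pairs of points by
$$
\pi(d\eta,d\eta')=1\{\eta\in B_0,\ \rho/2<|\eta-\eta'|\le\rho\}\,\frac{\bar F(d\eta)\bar F(d\eta')}{m_\rho(\eta)} .
$$
Its total mass is $s_\rho$, and its first marginal is at most $\bar F$. Its second marginal is at most $C\bar F$. Indeed, a ball of radius $\rho$ is covered by $O(1)$ sets of diameter $\rho$, and $\int d\bar F/m_\rho\le1$ on each of them.

For active $i$ put $\zeta_i=-\sigma_i(\xi_i-\tau)$. With $\kappa=c_2(\tau n\rho\lambda)^{-1/2}$, define signed measures of total mass zero by
$$
\nu_i(H)=\kappa\int(\psi_i(\eta)-\psi_i(\eta'))(1_H(\eta)-1_H(\eta'))\,d\pi,\qquad \nu=\sum_i\zeta_i\nu_i .
$$

The vector $(\psi_i(\eta))_i$ takes $O(n^d)$ values. For $\eta\in B_1$ it has $O(n\rho)$ nonzero entries, by statement 2. Bernstein's inequality gives $\sup_{B_1}|\sum_i\zeta_i\psi_i|\lesssim\sqrt{\tau n\rho\lambda}$ w.h.p. For small $c_2$ this implies $|\nu|\le\bar F/2$, so that $\bar F+\nu$ is a probability measure.

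We have $\nu(H)=0$ unless the boundary of $H$ meets $B_1$, and in that case $\bar F(H)\ge c$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$
L(\tilde X)-\ell(\bar F,\tilde X)\ge\sum_j\frac{\nu(\tilde R_j)}{\bar F(\tilde R_j)}-C\sum_j\nu(\tilde R_j)^2 . \tag{11}
$$
On the exceptional event, the left side is nonnegative and the first sum is $O(n^2)$. So (11) holds under $E_\xi$ up to an error $o(1)$.

*Step 5: gain and loss.* For active $j$ and any function $g$ of half-spaces,
$$
g(\tilde R_j)-E_\xi g(\tilde R_j)=\zeta_j\{g(R_j^+)-g(R_j^-)\}.
$$
The $\zeta_i$ are independent and centered. Hence the first sum in (11) has mean
$$
\tau(1-\tau)\sum_{j\text{ active}}\Big\{\frac{\nu_j(R_j^+)}{\bar F(R_j^+)}-\frac{\nu_j(R_j^-)}{\bar F(R_j^-)}\Big\}.
$$

Consider two points at distance at most $\rho$. If $R_j^+$ contains exactly one of them, $\psi_j$ equals $1$ at that point and $0$ at the other. If $R_j^-$ contains exactly one, these values are reversed. So $\nu_j(R_j^-)\le0$, while $\nu_j(R_j^+)$ is $\kappa$ times the $\pi$-mass of the pairs that $R_j^+$ separates. By statement 1, the mean is
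$$
\gtrsim\tau\kappa n\rho\,s_\rho\asymp s_\rho\sqrt{\tau n\rho/\lambda}.
$$

For the second sum in (11), bound each active term by $\nu(R_j^+)^2+\nu(R_j^-)^2$. For a fixed half-space $H$ we have $E_\xi\nu(H)^2\le\tau\sum_i\nu_i(H)^2$.

Expand each square as an integral over two pairs, $(\eta_1,\eta_1')$ and $(\eta_2,\eta_2')$. Statement 2 bounds the number of half-spaces that separate both pairs, and statement 3 bounds the sum over $i$. Moving a point by at most $\rho$ changes $\chi$ by a bounded factor. By (7), the mean of the second sum is therefore
$$
\lesssim\tau\kappa^2\iint n\rho\chi\big(n\rho\chi^d+\sqrt{n\rho\chi\lambda}\big)\,d\bar F\,d\bar F
\lesssim\iint\big(n\rho\chi^{d+1}+\sqrt{n\rho}\,\chi\big)\,d\bar F\,d\bar F
\lesssim n\rho h^d+h\sqrt{n\rho}.
$$

Now take expectations. When statements 1–3 fail, use $L(\tilde X)\ge\ell(\bar F,\tilde X)$ and $s_\rho\le1$. Comparing with (10) and dividing by $\sqrt{n\rho}$ gives
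$$
\lambda^{-7/2}Es_\rho\lesssim\sqrt{\lambda\delta/\rho}+\tau\sqrt\lambda+\lambda\sqrt{\rho/h}+h+(n\rho)^{-1/2}.
$$
Here we used $\sqrt{n\rho}\,h^d=\lambda\sqrt{\rho/h}$. For $r\le\rho\le\rho_0$ the right side is $O(\lambda^{-11/2})$. This proves (9). ∎

**Proof of Lemma 7.** Return to the accepted pairs in (8). Call a pair *central* if $|t|\le T_0+1$ and $1\le x\le2$. Let $\sigma$ be the vector of signs of the central pairs. Let $\mathcal G$ record the unordered central pairs and all other entries of $X$ and $X^*$. Given $\mathcal G$, the variable $f(\sigma)=L(X^*)-L(X)$ is increasing in each sign.

*Locating the atoms.* Let $F_\sigma$ be a maximizer of $\ell(\cdot,X^*)$, replaced by $F_0$ if it lies outside $\mathcal F_n$. Since $L\le0$ and $E\ell(F_0,X^*)^2\lesssim n^2$, Lemma 4(d) gives $E[L(X^*)-\ell(F_\sigma,X^*)]=o(1)$.

Put $\bar F=E[F_\sigma\mid\mathcal G]$, which lies in $\mathcal F_n$. We can write
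$$
\ell(F,X^*)=A(F)+\tfrac12\sum_{i\text{ central}}\sigma_iD_i(F),
$$
with $A$ concave and $\mathcal G$-measurable. W.h.p. no point lies in more than $Cn\delta$ central slabs. Jensen's inequality and Lemma 8 give
$$
E\ell(\bar F,X^*)=EA(\bar F)\ge EA(F_\sigma)\ge EL(X^*)-C\sqrt{n\delta\lambda}.
$$

Lemma 6, applied to $X^*$, now yields a $\mathcal G$-measurable family $\mathcal C$ with
$$
EF_\sigma\big(B_0\setminus\textstyle\bigcup\mathcal C\big)=E\bar F\big(B_0\setminus\bigcup\mathcal C\big)\to0 .
$$
So, with probability tending to one, $F_\sigma$ is a maximizer and $F_\sigma(B_0\cap\bigcup\mathcal C)\ge1/4$.

*Tilting the signs.* For central $i$, let $N_i$ be the number of cubes in $\mathcal C$ that meet $S_i$. Apply (2) and (T1) to pairs of cube centers. There are $O(\rho_0^{-d})$ centers, with $O(1)$ in each ball of radius $\rho_0$. Hence w.h.p.
$$
\sum_iN_i^2\lesssim nr\sum_{\text{centers }\eta,\eta'}\chi_r(\eta,\eta')\lesssim nr\rho_0^{-d}(1+r\rho_0^{-d})\lesssim nr\rho_0^{-d}.
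$$
The last step uses $\delta_n/h^d\le h^{1/3}$.

On this $\mathcal G$-measurable event put $\beta_i=N_i/(\lambda\sqrt{nr\rho_0^{-d}})$, and elsewhere put $\beta_i=0$. Obtain $\tilde\sigma$ by independently turning each negative sign positive with probability $\beta_i$. Given $\mathcal G$, the chi-square divergence of the law of $\tilde\sigma$ from that of $\sigma$ is $\prod_i(1+\beta_i^2)-1=O(\lambda^{-2})$. So their total variation distance tends to zero.

Turning signs can only decrease $L(X)$. When $F_\sigma$ is a maximizer, evaluating the new likelihood at $F_\sigma$ gives
$$
f(\tilde\sigma)-f(\sigma)\ge\sum_{i\text{ turned}}F_\sigma(S_i).
$$
By (8) and (T1), w.h.p. every $\eta\in B_0$ lies in at least $cn\delta$ central slabs with negative sign. If $\eta\in\bigcup\mathcal C$, each of these slabs has $N_i\ge1$. So, with probability tending to one, the last sum has conditional mean
$$
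\gtrsim\frac{n\delta}{\lambda\sqrt{nr\rho_0^{-d}}}\asymp\lambda^{-7-13d/2}\sqrt{n\delta h^d}.
$$
This tends to infinity, and the conditional variance is at most the mean. With $g=\lambda^{-7d-8}\sqrt{n\delta h^d}$, Chebyshev's inequality gives $\mathbb P\{f(\tilde\sigma)-f(\sigma)>2g\}\to1$. Consequently
$$
\mathbb P\{f(\sigma)\ge-g\}\le\mathbb P\{f(\tilde\sigma)>g\}+o(1)=\mathbb P\{f(\sigma)>g\}+o(1),
$$
which is the claim. ∎

**Proof of Theorem 3.** *Upper bound.* Lemma 5 holds simultaneously at all net points near $b_0$, with probability tending to one. Inserting it in (4) gives
$$
|\hat b-b_0|\lesssim\lambda\delta_n+\lambda^{3/2}n^{-1/2}\lesssim n^{-(3d+1)/(6d+3)}\lambda^{1+2d/(6d+3)}.
$$
The last exponent is less than $4/3$, which proves the upper bound. In particular $|\hat b-b_0|=o(h^d)$. Lemmas 1(b), 2 and 5 then also give, with probability tending to one,
$$
L(X(\hat b))-L(X)\lesssim\lambda^{3/2}\sqrt{n|\hat b-b_0|h^d}+\lambda^2 . \tag{12}
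$$

*Lower bound.* Put $\delta=\lambda^{-5d-7}\delta_n$ and $g=\lambda^{-7d-9}\sqrt{n\delta h^d}$. Then $n\delta^2\lambda=o(g)$ and $\lambda^2=o(g)$. Fix an integer $k$ and a unit vector $e\perp b_0$. Define
$$
b_j=b_0\cos j\delta+e\sin j\delta,\qquad L_j=L(X(b_j)).
$$

For $0<|j|\le k$, apply the coupling with $b=b_j$. Its reflection maps $b_m$ to $b_{j-m}$. Let $L_m^*$ be the profile log likelihood at $b_m$ of the sample $(\omega_i,\Gamma_i^*)$. The vector $(L_m^*)_{|m|\le k}$ has the same law as $(L_m)_{|m|\le k}$.

The list that defines $L_m^*$ consists of $R_i(b_{j-m})$ for accepted $i$ and $R_i(b_m)$ for rejected $i$. The projections of $F_0$ have uniformly bounded densities, so rejected observations have $Q$-density $O(\delta|\Gamma|)$. Also $\int|\Gamma|\,dQ<\infty$, since $\gamma>2$.

Change this list into $X(b_{j-m})$ one entry at a time. At each step the relevant section is independent of the observation being changed. So (3) gives
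$$
E|L_m^*-L_{j-m}|\le C_k\,n\delta^2\lambda=o(g). \tag{13}
$$
The case $m=0$ and Lemma 7 show that
$$
\mathbb P\{|L_j-L_0|\le g\}\to0\qquad(0<|j|\le k). \tag{14}
$$

By equality in law and (13), for each $j=1,\dots,k$,
$$
\mathbb P\{L_0\ge L_m+g\ \text{ for all }0<|m|\le k\}\le\mathbb P\{L_j>L_{j-m}\ \text{ for all }0<|m|\le k\}+o(1).
$$
The $k$ events on the right are disjoint, so the left side is at most $1/k+o(1)$. Thus, with probability at least $1-1/k-o(1)$, some $L_m$ with $0<|m|\le k$ exceeds $L_0-g$. By (14), we may suppose that it exceeds $L_0+g$.

Since $\theta_0$ is interior to $\Theta$, the direction $b_m$ is admissible. Hence $L(X(\hat b))-L(X)>g$, and (12) forces
$$
|\hat b-b_0|\gtrsim\frac{g^2}{\lambda^3nh^d}=\lambda^{-19d-28}\delta_n .
$$
Finally, $k$ is arbitrary, $\delta_n\ge n^{-(3d+1)/(6d+3)}$, and $|\hat\theta_n-\theta_0|\asymp|\hat b-b_0|$ near $\theta_0$. This proves the lower bound. ∎
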